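# A short proof of the nearly linear-time approximation scheme for Euclidean k-median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolliopoulos and Rao proved that, for fixed $d\ge 2$, the discrete $k$-median problem on $n$ points of $\mathbb R^d$ can be approximated within $1+\varepsilon$, in expectation, in time $2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}\,n\log^{d+6}n$. We give a short, self-contained proof, with $\log^4 n$ in place of $\log^{d+6}n$. Following Cohen-Addad, Feldmann and Saulpic, we use an ordinary shifted quadtree and a reference solution. The simplification comes from pairing the medians of the reference solution with the optimal ones and opening one point of every pair. The structure theorem then follows from the triangle inequality and a single estimate on the quadtree. No constant-factor approximation is needed as a subroutine.

**Keywords:** approximation schemes, $k$-median, facility location, Euclidean space, quadtrees.

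## 1 Introduction

An instance of the discrete Euclidean *$k$-median* problem consists of a set $N$ of $n$ points in $\mathbb R^d$ and a positive integer $k\le n$. A *solution* is a map $A:N\to N$ that takes at most $k$ values, called its *medians* or *facilities*. Its cost is
$$\operatorname{cost}(A)=\sum_{v\in N}|v-A(v)|,$$
and $\mathrm{OPT}$ is the least cost of a solution. In *uncapacitated facility location* the bound $k$ is dropped, and each facility used adds its own nonnegative opening cost. A solution is *$c$-approximate* if it costs at most $c\cdot\mathrm{OPT}$.

Throughout, $d\ge2$ is fixed and hidden constants may depend on it. Points on a line are a special case of $d=2$. We count real arithmetic, square roots, rounding to an integer and drawing a random integer as unit-time operations.

### 1.1 Previous Work

Arora [1] introduced randomly shifted quadtrees with portals for the Euclidean traveling salesman problem. Arora, Raghavan and Rao [2] adapted them to $k$-median. Their number of portals grows with $\log n$, which gives polynomial time in the plane and quasi-polynomial time for $d>2$.

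Kolliopoulos and Rao [7] made the number of portals independent of $n$ and obtained the theorem quoted in the abstract. Their dissection adapts to the unknown optimal solution. Its analysis distinguishes the orders and directions in which two edges can be cut. It is followed by a second structure theorem for discretized rectangles and by a range-searching procedure for guessed sub-rectangles.

Cohen-Addad, Feldmann and Saulpic [4], building on [3], returned to a dissection that ignores the optimum. They compute a constant-factor approximation and move its "badly cut" clients to their medians. In the analysis they add its badly cut medians to the optimum, and a separate lemma deletes optimal medians to make room. The method covers doubling metrics and $k$-means, with a factor $2^{(1/\varepsilon)^{O(d^2)}}$ in the running time.

The work closest to ours is by Cohen-Addad, Karthik C. S., Saulpic and Schwiegelshohn [5]. They reanalyze the algorithm of [4] in $\mathbb R^d$ and reach time $2^{\tilde O(1/\varepsilon^{d-1})}n\operatorname{polylog}n$ for both $k$-median and $k$-means. They also prove an almost matching lower bound under Gap-ETH. Their upper bound retains the constant-factor approximation and the deletion lemma. It gives each client a three-part budget and shows by cases that the budget pays for the client's detour.

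### 1.2 Results and Techniques

**Results.** For fixed $d\ge2$ and $0<\varepsilon\le1/2$, we compute a $k$-median solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ in worst-case time
$$2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}\,n\log^4 n .$$
This implies both running times in the main theorem of Kolliopoulos and Rao [7, Theorem 5]. For facility location the same guarantee holds with $\log^2n$ in place of $\log^4 n$. The proofs invoke no outside result. We do not treat $k$-means.

**Techniques.** Routing through portals lengthens a connection by a *toll* of at most $s/m$. Here $s$ is the sidelength of the smallest quadtree cell containing both endpoints, and $m$ governs the number of portals. For a connection of length at most $R$, every level of the tree contributes $O(R/m)$ to the expected toll. This is the source of the $\log n$ in [2]. If the toll is capped at $O(R)$, only $O(\log m)$ levels matter. It therefore suffices to give each client a fallback facility that it can reach at cost $O(R)$, toll included, *whatever the shift*. We do this with $R$ equal to the client's optimal cost plus its cost in a reference solution.

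**Pairing the medians.** We match the reference medians to the optimal medians, closest pair first. Any choice of one point per pair is feasible, and it leaves an open facility near every reference median. A suitable choice provides all the fallbacks at once. There is no surplus of medians to delete, no budget to account for, and no shift on which the construction fails. The resulting algorithm improves an arbitrary reference solution, so we iterate it from a crude one.

Several ingredients are borrowed.

- The reference solution, the moving of clients and the opening of badly cut medians come from [3, 4].
- Combining these with an average-case bound on detours, and falling back through the reference median, is done in [5].
- The pairing is in the spirit of the way Jain and Vazirani [6] combine two solutions.
- Iterating from a crude solution is a known device; as we recall, [4] uses it for $k$-means.
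- The dynamic program is a streamlined form of the one in [2], with costs rounded as in [7].

Our contribution is the pairing proof of the structure theorem, and an arrangement of the other steps that is short enough to give in full.

Section 2 prepares the input and the quadtree. Section 3 proves the structure theorem. Section 4 gives the dynamic program and derives the results.

## 2 Preliminaries

Since $\varepsilon$ will be rescaled at the end, we assume $\varepsilon\le1/4$. We first make the usual reduction to a grid of polynomial size. Input points may coincide afterwards, and sums over $N$ count them with multiplicity.

**Lemma 1** *In $O(n\log^2n)$ time one can either find a solution of cost zero, or compute a solution $A_0$ and new positions for the input points in $\{1,\dots,T\}^d$, where $T=O(n^4/\varepsilon)$ is a power of two, such that:*

*(i) in the new instance, $\mathrm{OPT}>0$ and $A_0$ is $O(n^2)$-approximate;*

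*(ii) a solution that is $c$-approximate and no more expensive than $A_0$ in the new instance is $(1+2\varepsilon)c$-approximate in the original one.*

**Proof:** A *gap* is an interval between consecutive distinct values of one coordinate. For $t\ge 0$, cut space by a hyperplane across every gap longer than $t$. This splits $N$ into *classes* of diameter at most $\sqrt d\,nt$. By binary search among $0$ and the gap lengths, sorting once per test, find the least $t$ that gives at most $k$ classes. Let $A_0$ send each class to one of its points.

If $t=0$, then $A_0$ has cost zero. Otherwise, cutting the gaps of length at least $t$ gives more than $k$ classes at mutual distance at least $t$. Any solution leaves one of them without a median, so
$$t\le \mathrm{OPT}\le\operatorname{cost}(A_0)=O(n^2t).$$

Scale so that $t=\sqrt d\,n/\varepsilon$ and round all coordinates to the nearest integer. The cost of any solution changes by at most $\sqrt d\,n=\varepsilon t\le\varepsilon\,\mathrm{OPT}$. This gives (i) and (ii) for the rounded instance.

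Now let $W=O(n^3/\varepsilon)$ be an integer exceeding the rounded cost of $A_0$, and shrink every gap longer than $W$ to length $W$. Each distance is either unchanged or at least $W$ both before and after. The same then holds for the cost of each solution, so (i) and (ii) are preserved. The points now fit in a cube of sidelength $nW$. □

**The dissection.** Choose $z$ uniformly from $\{0,\dots,T-1\}^d$. The *root* is the cube $[\frac12,2T+\frac12]^d-z$. Split it recursively into $2^d$ equal cubes, down to sidelength $1$. The resulting cubes that contain input points are the *cells*. They form a tree with $h=O(\log(n/\varepsilon))$ levels, which can be built in $O(nh)$ time. A leaf contains a single input location, and every input point is at distance at least $1/2$ from every cell boundary.

Fix an integer $m\ge2\sqrt d$. For $x,y\in N$, the *toll* $\tau(x,y)$ is $0$ if the points coincide. Otherwise it is $s/m$, where $s$ is the sidelength of the smallest cell containing both. Put
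$$\rho(x,y)=|x-y|+\tau(x,y),\qquad \rho(x,F)=\min_{f\in F}\rho(x,f).$$
The cells containing a given point are nested, so $\tau(x,w)\le\max\{\tau(x,y),\tau(y,w)\}$. Hence $\rho$ satisfies the triangle inequality.

The next lemma is all we need to know about the random shift. Let
$$\theta=2\sqrt d/m,\qquad \eta=\theta\,(1+\ln(1/\theta))=O(\log m/m).$$

**Lemma 2** *If $x,y\in N$ and $R\ge|x-y|$, then $\Pr[\tau(x,y)>R]\le\eta$ and $\mathbb E\min\{\tau(x,y),R\}\le\eta R$.*

**Proof:** Assume $x\ne y$. Exactly $\|x-y\|_1\le\sqrt d\,R$ axis-orthogonal hyperplanes at half-integer positions separate $x$ from $y$. For $s=1,2,4,\dots,T$, each of them belongs to the shifted grid of sidelength $s$ with probability $1/s$. Thus $\Pr[m\tau(x,y)>s]\le\sqrt d\,R/s$.

This bound holds for all other powers of two as well: its left side is $0$ when $s>T$, and its right side exceeds $1$ when $s<1$. Rounding $m\lambda$ down to a power of two gives
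$$\Pr[\tau(x,y)>\lambda]\le\theta R/\lambda\qquad\text{for all }\lambda>0.$$
The first claim follows by taking $\lambda=R$. The expectation in the second is at most $\int_0^R\min\{1,\theta R/\lambda\}\,d\lambda=\eta R$. □

## 3 The Structure Theorem

We begin with the pairing, which does not involve the dissection.

**Lemma 3** *Let $X$ and $Y$ be lists of $k$ points each, and for $a\in X$ let $r_a=2\min_{o\in Y}|a-o|$. There is a perfect matching between $X$ and $Y$ such that, for every $a\in X$, some matched pair $P(a)$ has both its points within distance $r_a$ of $a$.*

**Proof:** Repeatedly match an unmatched entry of $X$ and an unmatched entry of $Y$ that are as close as possible. Given $a$, let $o\in Y$ be nearest to it, and let $P(a)$ be the first pair that uses $a$ or $o$. The pair $(a,o)$ was available when $P(a)$ was chosen, so the two points of $P(a)$ are at most $|a-o|$ apart. One of them is $a$ or $o$, so both are within $2|a-o|$ of $a$. □

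Let $A$ be a solution fixed before the shift is drawn. We move a point to its median when the toll between them exceeds their distance:
$$v'=\begin{cases}A(v)&\text{if }\tau(v,A(v))>|v-A(v)|,\\ v&\text{otherwise.}\end{cases}$$
The $n$ points $v'$ are called *clients*. The *modified cost* of a nonempty set $F\subseteq N$ is
$$\operatorname{mc}(F)=\sum_{v\in N}\bigl(|v-v'|+\rho(v',F)\bigr).$$

**Theorem 1 (Structure Theorem)** *For every solution $A$ fixed before the shift,*
$$\mathbb E\Bigl[\min_{1\le|F|\le k}\operatorname{mc}(F)\Bigr]\le\mathrm{OPT}+48\eta\operatorname{cost}(A).$$

**Proof:** Let $A^*$ be an optimal solution. Let $X$ and $Y$ list the medians of $A$ and of $A^*$, padded by repetition to length $k$, and match them by Lemma 3. Call $a\in X$ *bad* if $\tau(a,x)>r_a$ for some $x\in P(a)$. By Lemma 2 this has probability at most $2\eta$.

From each matched pair $(a,o)$, put $a$ into $F$ if $a$ is bad, and put $o$ into $F$ otherwise. For every shift we have $|F|\le k$ and
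$$\rho(a,F)\le2r_a\qquad\text{for all }a\in X. \tag{1}$$
Indeed, a bad $a$ belongs to $F$. For any other $a$, the set $F$ contains a point of $P(a)$, whose distance and toll from $a$ are each at most $r_a$.

Fix $v\in N$ and write
$$a=A(v),\quad o=A^*(v),\quad R=|v-a|+|v-o|,\quad c_v=|v-v'|+\rho(v',F).$$
Whether or not $v$ was moved, $|v-v'|+\rho(v',a)\le2|v-a|\le 2R$. Also $r_a\le2|a-o|\le2R$. So (1) and the triangle inequality give
$$c_v\le6R\qquad\text{for every shift.}$$

Let $\mathcal E$ be the event that $v$ is moved or that the partner of $o$ is bad (if $o$ is repeated in $Y$, fix one copy). By Lemma 2, $\Pr[\mathcal E]\le3\eta$. Outside $\mathcal E$ we have $v'=v$ and $o\in F$, so $c_v\le|v-o|+\tau(v,o)$. Combining the two bounds on $c_v$ and using Lemma 2 once more,
$$\mathbb E\,c_v\le|v-o|+\mathbb E\min\{\tau(v,o),6R\}+6R\Pr[\mathcal E]\le|v-o|+24\eta R .$$
Sum over $v$. The values of $R$ add up to $\operatorname{cost}(A)+\mathrm{OPT}\le2\operatorname{cost}(A)$. □

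## 4 The dynamic program

We now fix the dissection and the clients, and seek a solution whose cost is not much above the least modified cost. We define a recursive estimate $\operatorname{val}(F)$ of the cost of serving the clients from $F$, show that it is accurate up to the tolls, and minimize it.

### 4.1 The table definition

Let $Q$ be a cell of sidelength $s$ and let $\delta=s/(2dm)$. The *portals* of $Q$ are the points of its boundary that lie on the grid of spacing $\delta$ through its corners. There are $O(m^{d-1})$ of them.

A function $g:\mathbb R^d\to[0,\infty)$ is *Lipschitz* if $|g(x)-g(y)|\le|x-y|$ for all $x,y$. A minimum of Lipschitz functions is Lipschitz. The *rounding* of such a $g$ on $Q$ is
$$[g]_Q(x)=\min_{p\text{ portal of }Q}\bigl(\delta\lceil g(p)/\delta\rceil+|p-x|\bigr).$$
We also allow the constant function $\infty$, with $[\infty]_Q=\infty$.

**Lemma 4** *If $g$ is Lipschitz, then so is $[g]_Q$. Moreover $[g]_Q\ge g$ everywhere, $[g]_Q\le g+s/(2m)$ on the boundary of $Q$, and $[g]_Q\le g+3ds$ on $Q$.*

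**Proof:** The term for portal $p$ is Lipschitz in $x$ and lies between $g(x)$ and $g(x)+\delta+2|p-x|$. A boundary point has a portal within distance $\sqrt{d-1}\,\delta/2$, and $(1+\sqrt{d-1})\delta\le d\delta=s/(2m)$. Any point of $Q$ has a portal within distance $\sqrt d\,s$. □

Let $S$ be a set of input locations in $Q$, to be opened as facilities. Let $\beta$ be Lipschitz or $\infty$; it stands for an estimate, supplied by the parent of $Q$, of the distance to the nearest facility. We define a function $\operatorname{in}(Q,S)$, which estimates the distance to $S$, and a number $\operatorname{val}(Q,S,\beta)$, which estimates the cost of the clients in $Q$.

- If $S=\emptyset$, then $\operatorname{in}(Q,S)=\infty$ and $\operatorname{val}(Q,S,\beta)=\sum_{v:\,v'\in Q}\beta(v')$.
- If $Q$ is a leaf and $S=\{f\}$, then $\operatorname{in}(Q,S)=[x\mapsto|x-f|]_Q$ and $\operatorname{val}(Q,S,\beta)=0$.
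- Otherwise let $Q_1,\dots,Q_r$ be the children of $Q$, and put
$$\alpha_i=\operatorname{in}(Q_i,S\cap Q_i),\qquad \beta_i=[\min\{\beta,\alpha_1,\dots,\alpha_r\}]_{Q_i}. \tag{2}$$
Then
$$\operatorname{in}(Q,S)=[\min_i\alpha_i]_Q,\qquad \operatorname{val}(Q,S,\beta)=\sum_i\operatorname{val}(Q_i,S\cap Q_i,\beta_i). \tag{3}$$

For nonempty $F\subseteq N$, let $\operatorname{val}(F)=\operatorname{val}(\text{root},F,\infty)$.

**Lemma 5** *We have $\operatorname{val}(F)\le\sum_v\rho(v',F)$. Given $F$, one can assign the clients to points of $F$ at total distance at most $\operatorname{val}(F)$ in time $m^{O(1)}nh$.*

**Proof:** Unroll the recursion. A client $x\in F$ pays nothing. Any other client $x$ pays $\beta(x)$, where $\beta$ is the function passed to the largest cell $Q$ that contains $x$ and no facility.

Fix such an $x$ and any $f\in F$. Let $C$ be the smallest cell containing both, and let $s$ be its sidelength. Then $Q$ is a proper descendant of $C$. List the cells on the tree path from the leaf of $f$ to $Q$, omitting $C$, as $C_1,\dots,C_l$. Their sidelengths $s_j$ sum to less than $2s$.

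Let $g_0(y)=|y-f|$. On the way up let $g_j=\operatorname{in}(C_j,F\cap C_j)$, and on the way down let $g_j$ be the function passed to $C_j$. By the definitions, $g_j$ is the rounding on $C_j$ of a function that is at most $g_{j-1}$.

The segment from $f$ to $x$ first leaves the cells $C_j$ containing $f$, from smallest to largest. It then enters those containing $x$, from largest to smallest. So it meets the boundaries of $C_1,\dots,C_l$ in this order, at points $x_1,\dots,x_l$. With $x_0=f$, Lemma 4 gives
$$g_j(x_j)\le g_{j-1}(x_j)+\frac{s_j}{2m}\le g_{j-1}(x_{j-1})+|x_j-x_{j-1}|+\frac{s_j}{2m}.$$
Adding these inequalities, we get
$$\beta(x)\le g_l(x_l)+|x-x_l|\le|x-f|+s/m=\rho(x,f).$$
This proves the first claim.

For the second, every function in the recursion is at least the distance to $F$, because minima and roundings preserve this property. To find the facilities, store with each finite portal value a facility within that distance of the portal. Whenever a function is evaluated, take the facility stored at the minimizing portal. This costs $m^{O(1)}$ time per cell and per client. □

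A *profile* of $Q$ is either $\infty$ or a function $x\mapsto\min_p(\delta b_p+|p-x|)$, where the $b_p$ are integers in $[0,16d^2m]$ that differ by at most $1$ at portals $\delta$ apart. We store a finite profile as its vector $(b_p)$.

**Lemma 6** *A cell has $2^{O(m^{d-1})}$ profiles. For all $S$ and $\beta$, the function $\operatorname{in}(Q,S)$ is a profile of $Q$, and each $\beta_i$ in (2) is a profile of $Q_i$.*

**Proof:** Since $d\ge2$, joining portals that are $\delta$ apart gives a connected graph. A vector $(b_p)$ is determined by one entry and by its differences along a spanning tree. Each difference is $-1$, $0$ or $1$, which gives the count.

By the last bound of Lemma 4 and induction from the leaves, $\operatorname{in}(Q,S)(f)\le6ds$ whenever $f\in S$ and $Q$ has sidelength $s$. So whenever the recursion rounds a function $g$ on a cell of sidelength $s$, we have $g(f)\le 6ds$ for some facility $f$ in that cell or in a sibling. Hence $g\le8ds=16d^2m\,\delta$ on the cell. As $g$ is Lipschitz, the integers $\lceil g(p)/\delta\rceil$ define a profile. □

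Let $n_Q$ be the number of input points in $Q$. The table has an entry for each cell $Q$, each value $\alpha$ taken by $\operatorname{in}(Q,\cdot)$, and each profile $\beta$ of $Q$. The entry is the nonincreasing array
$$D_{Q,\alpha,\beta}(j)=\min\{\operatorname{val}(Q,S,\beta):\ |S|\le j,\ \operatorname{in}(Q,S)=\alpha\},\qquad 0\le j\le n_Q,$$
where an empty minimum is $\infty$. The least value of $\operatorname{val}(F)$ over $1\le|F|\le k$ is $\min_{\alpha\ne\infty}D_{\text{root},\alpha,\infty}(k)$.

### 4.2 Computing the table entries

We work from the leaves upward. If $Q$ is a leaf, or if $\alpha=\infty$ (which means $S=\emptyset$), the entry is read off the definition.

Otherwise, observe that $\beta$ and $\alpha_1,\dots,\alpha_r$ determine $\alpha$ and all the $\beta_i$. Once they are fixed, the sets $S\cap Q_i$ interact only through their total size. Therefore
$$D_{Q,\alpha,\beta}(j)=\min_{\substack{\alpha_1,\dots,\alpha_r\\ [\min_i\alpha_i]_Q=\alpha}}\ \ \min_{j_1+\dots+j_r\le j}\ \sum_{i=1}^r D_{Q_i,\alpha_i,\beta_i}(j_i). \tag{4}$$
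Here $\alpha_i$ ranges over the values of $\operatorname{in}(Q_i,\cdot)$, and $\beta_i$ is given by (2). The same enumeration produces the values of $\operatorname{in}(Q,\cdot)$. By Lemma 6, every entry on the right is in the table. Since $r\le2^d$, there are $2^{O(m^{d-1})}$ tuples $(\beta,\alpha_1,\dots,\alpha_r)$ per cell.

To evaluate the inner minimum for one tuple, start with the zero array $U$ on $\{0,\dots,n_Q\}$. For $i=1,\dots,r$, replace $U$ by the array
$$j\mapsto\min_{j'\le \min\{j,\,n_{Q_i}\}}\bigl(U(j-j')+D_{Q_i,\alpha_i,\beta_i}(j')\bigr). \tag{5}$$

### 4.3 Improving the dependence on k

Trying every number $j'$ of facilities in (5) is too slow when $k$ is large. Rounding the costs leaves only a few values of $j'$ worth trying.

**Lemma 7** *Given $A$ and the dissection, one can compute a solution $B$ with*
$$\operatorname{cost}(B)\le(1+\varepsilon)\min_{1\le|F|\le k}\operatorname{mc}(F)$$
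*in time $2^{O(m^{d-1})}\varepsilon^{-1}n\log^3(n/\varepsilon)$.*

**Proof:** Let $\mu=\varepsilon/(2h)$. As soon as an entry is computed, round its positive finite values up to powers of $1+\mu$. By induction on the levels, the stored values exceed the exact ones by a factor of at most $(1+\mu)^h\le1+\varepsilon$. Tracing back the minimizing choices therefore gives a set $F$ of at most $k$ points whose $\operatorname{val}$ is within $1+\varepsilon$ of the minimum.

Let $B(v)$ be the facility that Lemma 5 assigns to $v'$. Then $\operatorname{cost}(B)\le\sum_v|v-v'|+\operatorname{val}(F)$, and the first part of Lemma 5 gives the claimed bound.

It remains to bound the time. A positive finite value in the table is $O(nT)$. It is also at least $1/2$, because clients are that far from all portals. So a stored array takes at most
$$L=O(\mu^{-1}\log(nT))=O(\varepsilon^{-1}\log^2(n/\varepsilon))$$
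distinct values. Since $U$ is nonincreasing, in (5) it suffices to try the smallest $j'$ attaining each of them. One tuple thus takes time $m^{O(1)}+O(n_QL)$. An entry read off the definition takes $m^{O(1)}$ additional time per client in $Q$. Each level contains $n$ input points and $n$ clients, so the total is $2^{O(m^{d-1})}nhL$. □

The main result follows by iteration.

**Theorem 2** *Fix $d\ge2$. There is a randomized algorithm that, given $n$ points in $\mathbb R^d$, an integer $1\le k\le n$ and $0<\varepsilon\le1/2$, outputs a solution of the discrete $k$-median problem with expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its worst-case running time is*
$$2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}\,n\log^4n .$$

**Proof:** It suffices to achieve ratio $1+O(\varepsilon)$ for $\varepsilon\le1/4$, and then to divide $\varepsilon$ by a constant. Apply Lemma 1 and work in the new instance. Choose $m=O(\log(1/\varepsilon)/\varepsilon)$ so that $48\eta\le\varepsilon$.

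Starting from $A_0$, obtain $A_{i+1}$ by applying Lemma 7 to $A_i$ with a fresh shift. By Theorem 1,
$$\mathbb E[\operatorname{cost}(A_{i+1})\mid A_i]\le(1+\varepsilon)\bigl(\mathrm{OPT}+\varepsilon\operatorname{cost}(A_i)\bigr).$$
Since $\varepsilon(1+\varepsilon)\le1/2$, induction gives
$$\mathbb E\operatorname{cost}(A_i)\le\frac{1+\varepsilon}{1-\varepsilon(1+\varepsilon)}\,\mathrm{OPT}+2^{-i}\operatorname{cost}(A_0).$$
By Lemma 1(i), the right side is $(1+O(\varepsilon))\mathrm{OPT}$ after $i=O(\log(n/\varepsilon))$ rounds. Output the cheaper of $A_i$ and $A_0$. By Lemma 1(ii), its expected ratio in the original instance is $1+O(\varepsilon)$.

The total time is $2^{O(m^{d-1})}\varepsilon^{-1}n\log^4(n/\varepsilon)$. The factors polynomial in $1/\varepsilon$ are absorbed by the exponential in the statement. □

### 4.4 Uncapacitated facility location

Kolliopoulos and Rao extend their scheme to facility location, assuming that a polynomial estimate of the service cost is available. The proof above extends without that assumption.

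**Theorem 3** *For fixed $d\ge2$ and $0<\varepsilon\le1/2$, uncapacitated facility location on $n$ points of $\mathbb R^d$, with facilities at input points and nonnegative opening costs, can be approximated within $1+\varepsilon$ in expectation in worst-case time $2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}n\log^2n$.*

**Proof:** Include the opening costs in $\operatorname{cost}$ and $\operatorname{mc}$, drop the bound $k$, and make three changes.

In Lemma 1, take the least $t$ for which every class contains a point of opening cost at most $t$, and let $A_0$ open one such point per class. The condition is monotone in $t$, so binary search among $0$, the gap lengths and the opening costs finds $t$. The condition holds at $t=\mathrm{OPT}$, since an optimal solution neither crosses a gap longer than $\mathrm{OPT}$ nor opens a facility costing more than $\mathrm{OPT}$. So again $t\le\mathrm{OPT}\le\operatorname{cost}(A_0)=O(n^2t)$. The rest of that proof is unchanged, with opening costs scaled along with distances.

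In Theorem 1 no matching is needed. Let $P(a)$ consist of the optimal facility nearest to $a$, and let $F$ contain all optimal facilities and all bad $a$. Then (1) holds, and $o\in F$ always, so the bound on $\mathbb E\,c_v$ holds too. The expected additional opening cost is at most $\eta\operatorname{cost}(A)$, and the constant $48$ becomes $49$.

In the dynamic program, a leaf with a facility has as its $\operatorname{val}$ the least opening cost at its location. The index $j$ disappears, so an entry is a single number and costs need no rounding. A round now takes time $2^{O(m^{d-1})}nh$. Choose $m$ so that $49\eta\le\varepsilon$ and iterate as in Theorem 2. □
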